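# The Price of Learning the Optimal Mixture in Importance Sampling: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture importance sampling (MIS) lets one simulation serve many rare events. A recent online framework learns the mixture of least simulation cost from the samples used for estimation, and describes this as "zero learning cost". We determine what such learning costs in the task that defines the simulation cost: deciding, with a fixed budget and a given confidence $1-\delta$, which event probabilities exceed their thresholds. We assume $\xi$-similar importance distributions, bounded weights and nondegenerate variances, with $\delta$ small and the thresholds close to the true probabilities.

In the worst case, an algorithm whose sampling proportions have arbitrarily small relative regret needs (1) **twice** the budget of the optimal mixture if it knows the distributions in full, and (2) **four times** that budget if it sees only their values at the sampled points. Both factors are approached with two events as $\xi\to\infty$. We give matching algorithms for any number of events and any finite $\xi$. Without the regret requirement the factor is one, so the loss is caused by that requirement.

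## 1. Introduction

An operator who simulates rare failures usually has a decision to make: is each failure probability $\mu_n$ below its promised threshold $o_n$? MIS answers $N$ such questions together by sampling from a mixture $Q(x;w)=\sum_n w_nQ_n(x)$ of importance distributions. The paper *Importance Sampling with Online Learning: Methodology and Applications* (IS-OL) measures the simulation cost of a mixture by

$$L(w)=\max_{n\in[N]}\frac{\sigma_n^2(w)}{(\mu_n-o_n)^2},\tag{1}$$

where $\sigma_n^2(w)$ is the one-run variance for event $n$. It steers the sampling proportions toward a minimizer $w^*$ of $L$, and states a regret bound of order $\sqrt{\ln T/T}$ after $T$ samples. Since no sample is drawn solely for learning, the learning is regarded as free.

A regret bound describes typical runs, whereas wrong decisions are made in atypical ones. An informal example shows that the two criteria conflict.

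**Example 1.** *Let $Q_1$ be slightly better than $Q_2$ for the first event, and let $Q_2$ be far better for the second. Measure each margin $\mu_n-o_n$ in a fixed small multiple of the standard deviation under $Q_1$. If the margins are $(\frac12,\frac12)$, the optimal mixture is $Q_1$ alone. If they are $(1,\pm0.01)$, then $Q_2$ gives both events a standardized margin of about $1$ or more, so misleading it takes a squared deviation of about $1$. Under $Q_1$, however, the second situation imitates the first with a squared deviation of only about $\frac14+\frac14$. A learner that sees this imitation must keep using $Q_1$, and it never finds the second sign.*

This raises two questions. (1) *How much budget must a learner lose?* (2) *Can a learner lose no more than that?* We answer both for the class and the asymptotic regime of Section 2.

- For algorithms that know the distributions and have unlimited computing power, sufficiently small regret inflates the worst-case budget by any factor below $2\xi/(1+\sqrt\xi)^2$ (Theorem 1).
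- For algorithms that see only the values of the distributions at the sampled points, the factor approaches $4$ as $\xi\to\infty$ (Theorem 2). This is how the algorithms of IS-OL use their samples.
- The constants $2$ and $4$ are sharp. We give algorithms that approach them for all $N$ and $\xi$ while keeping the relative regret arbitrarily small (Theorem 3).

Thus no improvement of the regret rate can make the learning free.

## 2. Problem Formulation

We recall the model of IS-OL and add the final decision to it. We then define the two properties to be compared.

### 2.1. Mixture Importance Sampling

An instance consists of distributions $P,Q_1,\dots,Q_N$ on $\Omega=\{0,1\}^M$, events $\mathcal E_1,\dots,\mathcal E_N$, and thresholds $o_n\ne\mu_n\triangleq P(\mathcal E_n)$. Let $\Delta$ be the simplex, with vertices $e_1,\dots,e_N$. For $w\in\Delta$ put

$$\sigma_n^2(w)\triangleq\mathbb V_{x\sim Q(\cdot;w)}\Big[\mathbf 1_{\mathcal E_n}(x)\frac{P(x)}{Q(x;w)}\Big],\qquad L^*\triangleq\min_{w\in\Delta}L(w).$$

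**Definition 1 (Regular instances).** *For finite $\xi\ge1$ and $v>0$, the class $\mathcal C(N,\xi,v)$ contains the instances, with arbitrary $M$, that come with known numbers $b_n>0$ such that, for all $n,n'$ and $w$,*

$$Q_n\le\xi Q_{n'},\qquad P\le b_nQ_n\ \text{ on }\mathcal E_n,\qquad \sigma_n^2(w)\ge v\,b_n^2 .$$

The first condition is the $\xi$-similarity of IS-OL, whose proofs also use the second with $b_n=1$. The third excludes zero-variance mixtures.

### 2.2. The Learning Framework

**Problem 1 (MIS-Learning with a final decision).** *The algorithm receives $T$, $\delta$, the thresholds, the $b_n$ and the class parameters. In round $t\le T$ it selects an arm $I_t\in[N]$, possibly at random. A point $x\sim Q_{I_t}$ is drawn, and all indicators $\mathbf 1_{\mathcal E_n}(x)$ are revealed. At the end it reports the signs of all $\mu_n-o_n$, and it errs if any sign is wrong. Its regret is*

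$$R_T\triangleq L(w^{(T)})-L^*,\qquad w^{(T)}\triangleq\tfrac1T\textstyle\sum_t e_{I_t}.$$

An **informed** algorithm is given $P,Q_1,\dots,Q_N$ in full and sees each sampled point. A **sample-based** algorithm sees only the numbers $P(x)$, $Q_n(x)$ and $\mathbf 1_{\mathcal E_n}(x)$, $n\in[N]$, at each sampled point. Neither has any other access to the events.

### 2.3. Two Measures of an Algorithm

Write $\Lambda\triangleq\ln(1/\delta)$, and call $(T,\delta)$ *$C$-large* if $\Lambda\ge C$ and $T\ge C\Lambda$. As $C\to\infty$, Bernstein's inequality shows that $(1+o(1))\,2L^*\Lambda$ samples from the optimal mixture suffice for error probability $\delta$. This is our benchmark. At this budget, $T\ge C\Lambda$ holds whenever some threshold is close enough to the true probability.

**Definition 2.** *Consider an algorithm on $\mathcal C(N,\xi,v)$, and let $\rho,\gamma>0$.*

- *It is **$\rho$-efficient** if, for some $C$, it errs with probability at most $\delta$ whenever $(T,\delta)$ is $C$-large and $T\ge\rho\cdot2L^*\Lambda$.*
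- *It is **$\gamma$-learning** if, for some $C$, it has $\mathbb ER_T\le\gamma L^*$ whenever $(T,\delta)$ is $C$-large and $T\ge CL^*$.*

*In both cases $C$ may depend on the class but not on the instance.*

## 3. Lower Bounds on the Price of Learning

We state the lower bounds, construct the instances, and finish with a change of measure.

**Theorem 1 (Informed algorithms).** *Let $\xi>1$ and $\rho<2\xi/(1+\sqrt\xi)^2$. There are $v,\gamma>0$ such that no informed algorithm on $\mathcal C(2,\xi,v)$ is both $\gamma$-learning and $\rho$-efficient.*

**Theorem 2 (Sample-based algorithms).** *Let $\rho<4$. There are $\xi<\infty$ and $v,\gamma>0$ such that no sample-based algorithm on $\mathcal C(2,\xi,v)$ is both $\gamma$-learning and $\rho$-efficient.*

**Remark:** The factor in Theorem 1 exceeds $1.65$ at $\xi=100$ and $1.87$ at $\xi=1000$, two similarity levels considered in IS-OL. The proof of Theorem 2 uses the regret on a single instance as $T\to\infty$. It therefore covers every sample-based sampling rule that ignores $\delta$ and has $\mathbb ER_T\to0$ on each instance, whatever decision rule follows it.

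### 3.1. The Instance Design

Each construction gives three instances $\mathcal I_0,\mathcal I_+,\mathcal I_-$ with common thresholds. It has a small dyadic parameter $s$ and a much smaller scale $h$.

Let $\mu_n^0$ and $\varsigma_n$ be the values of $\mu_n$ and $\sigma_n(e_1)$ on $\mathcal I_0$. Let $\bar L$ be the larger of the values of $L(e_2)$ on $\mathcal I_+$ and $\mathcal I_-$. Each sample has one of finitely many *types*. Let $D_i$ be the larger of the two Kullback–Leibler divergences $\mathrm{KL}(\mathcal I_0\|\mathcal I_\pm)$ between the laws of the type under arm $i$.

For a target factor $\rho_0$ we arrange four properties.

- **(P1)** On $\mathcal I_0$, the variance $\sigma_1^2(w)$ does not depend on $h$ and is strictly increasing in $w_2$. The two terms in (1) are equal at $w=e_1$.
- **(P2)** The sign of $\mu_2-o_2$ differs between $\mathcal I_+$ and $\mathcal I_-$.
- **(P3)** As $h\to0$ and then $s\to0$, we have $h^2\bar L\to1$ and $2D_1/h^2\to1/\rho_0$. For fixed $s$, $D_2=O(h^2)$.
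- **(P4)** For fixed $s$ and all small $h$, the instances lie in one class $\mathcal C(2,\xi,v)$.

**Instances for Theorem 1.** Under $P$ the bits are independent. The first two equal $1$ with the same small probability, and the others are fair. Let $A_1$ and $A_2$ be the sets where the first two bits are $10$ and $01$, let $A_0$ be the rest, and put $\nu=P(A_1)=P(A_2)$. Obtain $Q_1,Q_2$ by reweighting these three sets so that

$$Q_1(A_1)=\tfrac14,\quad Q_1(A_2)=\tfrac1{4\xi},\qquad Q_2(A_1)=\tfrac{1-s}4,\quad Q_2(A_2)=\tfrac14 .$$

On $A_0$ the ratio $Q_1/Q_2$ equals $(3-1/\xi)/(2+s)$. The two distributions are therefore $\xi$-similar when $s\le1-1/\xi$.

The event $\mathcal E_n$ consists of a fraction $u_n$ of the points of $A_n$, so

$$\mu_n=\nu u_n,\qquad \sigma_n^2(w)=\nu^2\big(u_n/Q(A_n;w)-u_n^2\big).\tag{2}$$

The type of a sample is its set $A_j$ together with its indicators. Put $\zeta=\xi^{-1/2}$. On $\mathcal I_0$ let $u_1=u_2=s$, and set $o_n=\mu_n^0-\frac{1-\zeta}2h\varsigma_n$. On $\mathcal I_\pm$ choose $u_1,u_2$ so that

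$$\mu_1-o_1=h\varsigma_1,\qquad \mu_2-o_2=\pm\zeta h\varsigma_2 .$$

Properties (P1) and (P2) are immediate, and (P4) holds with $b_n=4\nu\le1$ and $v=s/16$. By (2),

$$\lim_{h\to0}h^2\bar L=\max\Big\{\frac{4/(1-s)-s}{4-s},\ \frac{\xi(4-s)}{4\xi-s}\Big\},$$

which tends to $1$ as $s\to0$.

On $\mathcal I_\pm$ we have $|u_n-s|\le\frac{1+\zeta}2h\varsigma_n/\nu$, with equality on $\mathcal I_-$. The divergence under arm $i$ is

$$(1+O(h))\sum_nQ_i(A_n)\frac{(u_n-s)^2}{2s(1-s)} .$$

Since $Q_1(A_n)\varsigma_n^2/(\nu^2s)\to1$ as $s\to0$, we get $2D_1/h^2\to(1+\zeta)^2/2$. This is (P3) with $\rho_0=2\xi/(1+\sqrt\xi)^2$.

**Instances for Theorem 2.** There are three types $A_1,A_2,A_3$, and the events are $\mathcal E_1=A_1$ and $\mathcal E_2=A_1\cup A_2$. On $\mathcal I_0$ the masses of the types are

$$Q_1:\ \big(\tfrac12,\ \tfrac12-s^5,\ s^5\big),\qquad Q_2:\ \big(\tfrac{1-s}2,\ \tfrac{1+s}2-s^3,\ s^3\big).$$

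The ratio $Q_2/Q_1$ is a constant $r_j$ on $A_j$. Thus $r_1=1-s$, $r_2=1+s+O(s^3)$ and $r_3=s^{-2}$, and we take $\xi=s^{-2}$. On all three types $P=bQ_2$, for a small constant $b=b_1=b_2$. The remaining mass of $P$ lies on points that neither $Q_i$ visits.

The instances $\mathcal I_\pm$ keep the ratios $r_j$ and $b$, and add to the $Q_1$-masses the vector

$$y_\pm\,(1,\,-1-d,\,d),\qquad d\triangleq\frac{r_2-r_1}{r_3-r_2}\sim2s^3 .$$

This choice of $d$ keeps the total mass of both $Q_1$ and $Q_2$ equal to one.

When $y_\pm$ are rational, we realize the instances by giving every visited point the same $Q_1$-mass, common to all three instances, and varying the number of points of each type. A sample-based algorithm then observes only the type.

On $\mathcal I_0$ we have $\sigma_1^2(w)=(\mu_1^0)^2(1/Q(A_1;w)-1)$, so $\varsigma_1=br_1/2$. As $s\to0$,

$$\sigma_1^2(e_2)\sim\varsigma_1^2,\qquad \varsigma_2\sim bs,\qquad \sigma_2^2(e_2)=b^2s^3(1-s^3)\sim s\varsigma_2^2 .$$

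The perturbation changes $\mu_1$ by $2y_\pm\varsigma_1$ and $\mu_2$ by $-2\omega y_\pm\varsigma_2$, where $\omega\triangleq br_3d/(2\varsigma_2)\to1$. Set

$$o_n=\mu_n^0-\tfrac12h\varsigma_n,\qquad y_\pm=\frac{(\frac12\mp\sqrt s)\,h}{2\omega}.$$

On $\mathcal I_\pm$ this gives $\mu_2-o_2=\pm\sqrt s\,h\varsigma_2$ and $\mu_1-o_1\sim h\varsigma_1$. Hence (P1) and (P2) hold, and $h^2\bar L\to1$. Moreover,

$$\lim_{h\to0}\frac{2D_1}{y_-^2}=2+\frac{(1+d)^2}{1/2-s^5}+\frac{d^2}{s^5}\longrightarrow4,\qquad \frac{y_-}h\longrightarrow\frac14 .$$

So (P3) holds with $\rho_0=4$. Every mixture gives positive mass to $A_3$, where both estimators vanish. All variances are therefore positive, and (P4) follows by compactness.

### 3.2. Proof of Theorems 1 and 2

**Lemma 1.** *Suppose an algorithm observes only types, each drawn afresh from the law of the selected arm, and these laws have a common finite support. Suppose $\mathcal I_+$ and $\mathcal I_-$ disagree on some sign. If $w_2^{(T)}\le\kappa$ with probability at least $3/4$ on $\mathcal I_0$, then on one of $\mathcal I_\pm$ the error probability is at least*

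$$\tfrac14\exp\big(-T[D_1+\kappa(D_2-D_1)_+]-B\sqrt T\big),$$

*where $B$ depends only on the laws of the types.*

**Proof.** On $\mathcal I_0$, one value of the disputed sign is reported together with $w_2^{(T)}\le\kappa$ with probability at least $3/8$. Take the instance for which this value is wrong, and let $Z$ be the log-likelihood ratio of $\mathcal I_0$ against it.

Subtracting the divergences of the selected arms from $Z$ leaves a martingale with bounded increments. By Chebyshev's inequality, this martingale exceeds $B\sqrt T$ with probability at most $1/8$.

So on $\mathcal I_0$ there is an event $G$ of probability at least $1/4$ on which the report is wrong for the other instance and $Z\le T[D_1+\kappa(D_2-D_1)_+]+B\sqrt T$. On that instance, $G$ has probability $\mathbb E_0[e^{-Z}\mathbf 1_G]$. ∎

**Step 1: Parameters.** Let $\rho<\rho_0$. By (P3), we can fix $s$ and then $\kappa\in(0,1)$ so that, for all small $h$,

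$$2\rho\bar L\,(D_1+\kappa D_2)<1.\tag{3}$$

By (P1), the optimal mixture of $\mathcal I_0$ is $e_1$, and $L(w)/L^*\ge\sigma_1^2(w)/\varsigma_1^2$. Hence there is $\gamma>0$, independent of $h$, such that $w_2>\kappa$ implies $L(w)\ge(1+5\gamma)L^*$.

**Step 2: Budget.** Suppose an algorithm has both properties, with constant $C$. Fix $h$ so small that (3) holds and $2\rho\bar L>C$. Round the parameters $u_n$ or $y_\pm$ of $\mathcal I_\pm$ to dyadic rationals, preserving these strict inequalities, (P2) and (P4).

Put $T=\lceil2\rho\bar L\Lambda\rceil$ and let $\delta$ be small. The algorithm errs with probability at most $\delta$ on $\mathcal I_\pm$. By Markov's inequality, it has $w_2^{(T)}\le\kappa$ with probability at least $4/5$ on $\mathcal I_0$.

**Step 3: Reduction to types.** For Theorem 2, Lemma 1 applies directly. For Theorem 1, let $\mathcal E_n$ be a uniformly random subset of $A_n$ of the prescribed size. The bounds of Step 2 hold for every such subset, and hence on average.

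Compare this experiment with one in which each sample from $A_n$ receives a fresh Bernoulli$(u_n)$ indicator. The two differ only through repeated points and sampling without replacement. Their total variation distance is therefore $O(T^22^{-M})$, for any algorithm. Choose $M$ to make it less than $\min\{\delta,1/20\}$.

In the second experiment, the law of the point given its type depends on neither the arm nor the instance. The point is thus internal randomness, and Lemma 1 applies.

**Step 4: Contradiction.** Lemma 1 and (3) give $2\delta\ge\delta^{c+o(1)}$ as $\delta\to0$, for a constant $c<1$. This is impossible. ∎

**Remark:** The same argument shows that no algorithm is $\rho$-efficient for $\rho<1$ once $v$ is small. In the first construction, take $o_1=\mu_1^0$ and $o_2=\mu_2^0-h\varsigma_2$. Let $\mathcal I_\pm$ have $\mu_1=o_1\pm h\varsigma_1$ and $u_2=s$, and define $\bar L$ at $e_1$. Then $D_2\le D_1$ and $2D_1\bar L\to1$. Apply Lemma 1 with $\kappa=1$, using $\mathcal I_0$ only as a reference law.

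## 4. Learning at the Minimum Price

We now design an algorithm that matches both lower bounds. It follows the estimated optimal mixture while the data agree with a pilot sample. At the first disagreement it switches to a rule aimed only at the decision.

### 4.1. The Learning Algorithm Design

Fix $\rho\in\{1,2,4\}$ and $0<\epsilon\le1/10$. Constants below depend only on $N,\xi,v,\epsilon$. Divide $P\mathbf 1_{\mathcal E_n}$, $\mu_n$ and $o_n$ by $b_n$, which leaves $L$ unchanged, and put

$$F_n(x)=\frac{\mathbf 1_{\mathcal E_n}(x)P(x)}{b_nQ_1(x)},\qquad r_w(x)=\frac{Q(x;w)}{Q_1(x)} .$$

Then $F_n$ and $F_n/r_w$ lie in $[0,\xi]$, and $v\le\sigma_n^2\le\xi^2$.

The budget is split into a pilot from $Q_1$ and $K$ batches of size $n_1=\lfloor(1-\epsilon)T/K\rfloor$. The constant $K$ is chosen in Section 4.3. For large $T$, the pilot size $n_0=T-Kn_1$ lies in $[\epsilon T,2\epsilon T]$.

Let $\hat\mu$ be the pilot mean of $F$, with $1/T$ added to any coordinate that equals its threshold. Define

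$$a^2=\frac{2\rho(1+\epsilon)\Lambda}{(1-\epsilon)Kn_1},\qquad \theta=\frac{\mu-o}a,\qquad z_0=\frac{\hat\mu-o}a,\qquad \eta=\frac{\epsilon v}{3\xi},\qquad R=\xi\sqrt{N/\epsilon}.$$

**Variance estimation.** For each $w$ the pilot provides an unbiased estimator $Y_w$ of $\mu$ under $Q(\cdot;w)$, a covariance bound $V(w)$, and estimates $S_n(w)$ of $\sigma_n^2(w)$. We use two versions.

The *plain* version is sample-based. With $\hat{\mathbb E}$ denoting the pilot average, it is

$$Y_w=F/r_w,\qquad V(w)=\hat{\mathbb E}[FF^\top/r_w]-(\hat{\mathbb E}F)(\hat{\mathbb E}F)^\top+2\eta I,\qquad S_n=V_{nn}.$$

The *stratified* version is informed. Partition the support of $Q_1$ into cells $c$ on which every ratio $Q_i/Q_1$ varies by a factor of at most $1+\eta'$, for a small constant $\eta'$. The number $J$ of cells is bounded independently of $M$, and the numbers $q_c=Q_1(c)$ and $r_c(w)=Q(c;w)/q_c$ are known.

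Let $m_c$ and $\Sigma_c$ be the empirical mean and covariance of $F$ over the pilot samples in $c$, or zero if there are none. Put $\bar m=\sum_cq_cm_c$ and

$$Y_w(x)=\frac{F(x)-m_{c(x)}}{r_w(x)}+\bar m,\qquad V(w)=\sum_c\frac{q_c(\Sigma_c+2\eta I)}{r_c(w)},\tag{4}$$

$$S_n=V_{nn}+\beta_n,\qquad \beta_n(w)=\sum_c\frac{q_cm_{c,n}^2}{r_c(w)}-\bar m_n^2 .$$

The function $\beta_n$ is convex. It is nonnegative by Cauchy–Schwarz, since $\sum_cq_cr_c(w)=1$. So in both versions $S_n$ is continuous and convex, and $V_{nn}\le S_n$.

**Lemma 2.** *For suitable $\eta'$ and $C$, and all $C$-large $(T,\delta)$, the pilot is **good** with probability at least $1-\delta/2$. This means that $|z_0-\theta|\le R$ and, for all $w$ and $n$,*

$$\mathrm{Cov}(Y_w)+\eta I\preceq V(w),\qquad |S_n(w)-\sigma_n^2(w)|\le\epsilon\,\sigma_n^2(w).$$

The proof is in the appendix. From now on the pilot is good unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|x\|_w^2=x^\top V(w)^{-1}x$. By Cauchy–Schwarz,

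$$\|x\|_w^2\ge x_n^2/S_n(w).\tag{5}$$

**Mixture selection.** A *hypothesis* is the law $\pi$ of a random vector $\lambda\in\mathbb R^N$ such that $\mathbb E_\pi|\lambda-z_0|^2\le R^2$ and, for some $w\in\Delta$ called a *witness*,

$$S_k(w)\le\mathbb E_\pi\lambda_k^2\qquad\text{for all }k .$$

A point hypothesis is thus a margin vector that some mixture can resolve within the budget.

We identify $\pi$ with the first two moments of $\lambda-z_0$. The hypotheses then form a compact set, which is convex because the $S_k$ are. Let $\mathcal H_n$ contain the hypotheses with $\mathbb E_\pi\lambda_n=0$, and let $\mathcal B$ be the convex hull of $\bigcup_n\mathcal H_n$.

**Lemma 3.** *For each $\pi\in\mathcal B$ there is $w\in\Delta$ with $\mathbb E_\pi\|\lambda-z\|_w^2\ge1$ for all $z\in\mathbb R^N$.*

**Proof.** It suffices to treat $z=\mathbb E_\pi\lambda$. Write $\pi$ as a mixture of hypotheses $\pi_n\in\mathcal H_n$.

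If some component satisfies $\mathbb V_\pi\lambda_n\ge\mathbb E_{\pi_n}\lambda_n^2$, take a witness of $\pi_n$ and apply (5).

Otherwise take a witness $w$ of $\pi$. Every component then satisfies

$$\mathbb E_{\pi_n}(\lambda_n-z_n)^2=\mathbb E_{\pi_n}\lambda_n^2+z_n^2>\mathbb V_\pi\lambda_n+z_n^2=\mathbb E_\pi\lambda_n^2\ge S_n(w).$$

Apply (5) to each component and average. ∎

In batch $j$ the arms are drawn independently from a mixture $w_j$. The batch returns $z_j=(\bar Y_j-o)/a$, where $\bar Y_j$ is the batch mean of $Y_{w_j}$.

> **Algorithm 1: Track-then-Switch**
>
> 1. Draw the pilot. Use the stratified version if $\rho=2$, and the plain version otherwise. Compute $w^\circ\in\arg\min_w\max_nS_n(w)/z_{0,n}^2$.
> 2. *Tracking phase* (skipped if $\rho=1$). Run batches with $w_j=w^\circ$. End this phase after the first batch with $\|z_j-z_0\|_{w^\circ}>\epsilon/20$.
> 3. *Testing phase.* Start from any $\pi\in\mathcal B$. In each remaining batch, take $w_j$ from Lemma 3 and observe $z_j$. Update $\pi$ by a projected gradient step in $\mathcal B$, of step size $K^{-1/2}$, on the affine loss $\pi\mapsto\mathbb E_\pi\|\lambda-z_j\|_{w_j}^2$.
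> 4. Report the signs of a point hypothesis $\hat\lambda$ that minimizes $\Phi(\lambda)\triangleq\frac1K\sum_{j=1}^K\|\lambda-z_j\|_{w_j}^2$.

If a step is undefined, because a set is empty or the pilot is bad, the algorithm makes an arbitrary choice in that step.

### 4.2. Cost and Regret Analysis

The analysis has two building blocks: the evidence gathered while tracking, and the concentration of the batches.

**Evidence gathered while tracking.** The next lemma is the source of both constants. With stratification, tracking gives two kinds of evidence whose lower bounds add up to exactly one.

**Lemma 4.** *For each $n$ there is $\alpha_n\in[\frac14,\frac12]$ with the following properties.*

*(a) Every $\pi\in\mathcal H_n$ satisfies $\mathbb E_\pi\|\lambda-z_0\|_{w^\circ}^2\ge\alpha_n$.*

*(b) In the stratified version, every point hypothesis with $\lambda_nz_{0,n}<0$ satisfies $\|\lambda-z_0\|_{w^\circ}^2\ge1-\alpha_n$.*

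**Proof.** Rescale and reflect the coordinates so that $S_k(w^\circ)=1$ and $z_{0,k}>0$ for all $k$. This preserves the norms $\|\cdot\|_w$ and the witness conditions, and we will not use the radius $R$. Put $m=\min_kz_{0,k}$ and $V=V(w^\circ)$.

By the minimax theorem there is a probability vector $p$, supported on $\{k:z_{0,k}=m\}$, such that

$$\textstyle\sum_kp_kS_k(w)\ge1\quad\text{for all }w,\text{ with equality at }w^\circ.\tag{6}$$

Define

$$\chi=\textstyle\sum_kp_k|V_{kn}|\in[0,1],\qquad \alpha_n=\dfrac1{2(1+\chi)} .$$

The Gram matrix of $V^{1/2}e_k$ and $V^{1/2}e_n$ has eigenvalues at most $1+|V_{kn}|$, also when $k=n$. Hence every $x$ satisfies

$$x_k^2+x_n^2\le(1+|V_{kn}|)\,\|x\|_{w^\circ}^2.\tag{7}$$

Take a hypothesis with witness $w$ and $\mathbb E\lambda_n=-y\le0$. Put $x=\lambda-z_0$ and

$$D^2=\textstyle\sum_kp_kS_k(w),\qquad X_1^2=\sum_kp_k\mathbb Ex_k^2,\qquad X_2^2=\mathbb Ex_n^2 .$$

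The witness condition and the triangle inequality give $X_1\ge D-m$. Also $X_2\ge|\mathbb Ex_n|\ge m+y$. Averaging (7) over $p$, we obtain

$$\mathbb E\|x\|_{w^\circ}^2\ge\frac{X_1^2+X_2^2}{1+\chi}\ge\alpha_n(X_1+X_2)^2\ge\alpha_n(D+y)^2.\tag{8}$$

Since $D\ge1$ by (6), this proves (a).

For (b), note that $\alpha_n(1+2\chi)=1-\alpha_n$. By (8) it suffices to show $(D+y)^2\ge1+2\chi$.

By (4), $V=\sum_cG_c$ and $V(w)=\sum_cG_c/\varrho_c$, where $G_c\succeq0$ and $\varrho_c=r_c(w)/r_c(w^\circ)$. Put $g_c=\sum_kp_k(G_c)_{kk}$, so that $\sum_cg_c\le1$, and put $\beta=\sum_kp_k\beta_k$. At $w_u=(1-u)w^\circ+uw$, the left side of (6) equals

$$\sum_c\frac{g_c}{1+u(\varrho_c-1)}+\beta(w_u).$$

Its derivative at $u=0$ is nonnegative. Since $\beta$ is convex, it follows that $\beta(w)-\beta(w^\circ)\ge\sum_cg_c(\varrho_c-1)$. Therefore

$$D^2-1\ge\sum_cg_c\Big(\varrho_c+\frac1{\varrho_c}-2\Big)\ge\sum_cg_c(\sqrt{\varrho_c}-1)^2\triangleq H^2 .$$

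The triangle inequality gives $(\sum_cg_c\varrho_c)^{1/2}\le1+H$. For a point hypothesis we also have $V_{nn}(w)\le S_n(w)\le y^2$. By Cauchy–Schwarz,

$$\chi\le\sum_c\sqrt{g_c\,(G_c)_{nn}}\le\Big(\sum_cg_c\varrho_c\Big)^{1/2}V_{nn}(w)^{1/2}\le(1+H)\,y .$$

Finally,

$$(D+y)^2\ge1+H^2+2y+y^2\ge1+2(1+H)y\ge1+2\chi.\qquad∎$$

**Concentration of the batches.** The following lemma is proved in the appendix.

**Lemma 5.** *For each $K$ there is $C$ such that, for $C$-large $(T,\delta)$ and given a good pilot, $\Phi(\theta)\le(1-\epsilon)/\rho$ with probability at least $1-\delta/2$.*

**Upper bounds.** Together the two blocks give the matching result.

**Theorem 3.** *For all $N,\xi,v$ and all $\gamma,\epsilon_0>0$, Algorithm 1 with suitable $\epsilon$ and $K$ has the following properties on $\mathcal C(N,\xi,v)$.*

1. *With $\rho=2$, it is informed, $\gamma$-learning and $(2+\epsilon_0)$-efficient.*
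2. *With $\rho=4$, it is sample-based, $\gamma$-learning and $(4+\epsilon_0)$-efficient.*
3. *With $\rho=1$, it is sample-based and $(1+\epsilon_0)$-efficient.*

**Remark:** Parts 1 and 2 show that the limiting constants of Theorems 1 and 2 cannot be raised. Part 3 shows that ignorance of $w^*$ does not explain them. They come from requiring the sampling proportions to be nearly optimal.

### 4.3. Proof of Theorem 3

**Step 1: The truth is a hypothesis.** Suppose $T\ge(1+7\epsilon)\rho\cdot2L^*\Lambda$. We have $Kn_1\ge(1-2\epsilon)T$ and $(1+\epsilon)^2\le(1+7\epsilon)(1-\epsilon)(1-2\epsilon)$. Hence $(1+\epsilon)L^*a^2\le1$, and

$$S_n(w^*)\le(1+\epsilon)L^*a^2\theta_n^2\le\theta_n^2 .$$

So with probability at least $1-\delta$, the pilot is good, $\theta$ is a point hypothesis, and

$$\Phi(\hat\lambda)\le\Phi(\theta)\le(1-\epsilon)/\rho.\tag{9}$$

We show that the report is correct on this event.

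**Step 2: The testing phase.** On a convex set of diameter $d$, projected gradient descent with step size $K^{-1/2}$ and gradients $\nabla_j$ has regret at most

$$\tfrac12d^2\sqrt K+\tfrac1{2\sqrt K}\textstyle\sum_j|\nabla_j|^2$$

(Zinkevich, 2003). Here $d\le2(R+R^2)$ and $|\nabla_j|^2\le(N+4|z_j-z_0|^2)/\eta^2$.

Since $\operatorname{tr}V(w)\le2N\xi^2$, inequality (9) gives $\sum_j|z_j-\theta|^2\le2N\xi^2K$. Together with $|\theta-z_0|\le R$, this bounds the regret by $C_0\sqrt K$, where $C_0$ does not depend on $K$. Choose $K$ so that $1/K+C_0/\sqrt K\le\epsilon/10$.

By Lemma 3, each iterate suffers loss at least $1$. So over $K'$ testing batches, every fixed $\pi\in\mathcal B$ has total loss at least $K'-C_0\sqrt K$.

**Step 3: Adding the two phases.** Suppose $\hat\lambda_n\theta_n<0$. Some mixture $\pi$ of the two points $\hat\lambda$ and $\theta$ lies in $\mathcal H_n$. One of the two points, say $\lambda^-$, has $\lambda_n^-z_{0,n}<0$.

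Let $\tau K$ be the number of tracking batches. All but at most one of them have $\|z_j-z_0\|_{w^\circ}\le\epsilon/20$. For these batches, replacing $z_0$ by $z_j$ weakens the bounds of Lemma 4 by at most $\epsilon/10$. With Step 2, this gives

$$\mathbb E_\pi\Phi\ge\tau\alpha_n+(1-\tau)-\epsilon/5.\tag{10}$$

For $\rho=1$ we have $\tau=0$, and for $\rho=4$ we use $\alpha_n\ge1/4$. In both cases (10) contradicts (9).

For $\rho=2$, Lemma 4(b) also gives

$$\Phi(\lambda^-)\ge\tau(1-\alpha_n)-\epsilon/5.\tag{11}$$

The right sides of (10) and (11) sum to $1-2\epsilon/5$, whatever the switching time. By (9), the left sides sum to at most $1-\epsilon$. This contradiction shows that the algorithm is $(1+7\epsilon)\rho$-efficient in all three cases.

**Step 4: Regret.** Let $\rho\in\{2,4\}$, and drop the assumptions of Step 1. We have $(\mu_n-o_n)^2\ge v/L^*$, and $\mathbb E|z_j-\theta|^2=O(1/\Lambda)$ for $0\le j\le K$. By Lemma 2 and Chebyshev's inequality, the following hold except with probability $O(1/\Lambda+L^*/T)$:

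- The pilot is good, and $|\hat\mu_n-\mu_n|\le\epsilon|\mu_n-o_n|$ for all $n$.
- The tracking phase uses all $K$ batches.
- The arm frequencies in these batches are within $\epsilon$ of $w^\circ$ in $\ell_1$.

In this case $L(w^\circ)\le\big(\frac{1+\epsilon}{1-\epsilon}\big)^3L^*$ and $\|w^{(T)}-w^\circ\|_1\le5\epsilon$. Since $|\partial\sigma_n^2/\partial w_i|=\mathbb E_{Q_i}(F_n/r_w)^2\le\xi^2$, we get

$$L(w^{(T)})\le\Big(1+\frac{5\epsilon\xi^2}v\Big)\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^3L^* .$$

In every case $L(w^{(T)})\le(\xi^2/v)L^*$. Choosing $\epsilon$ small and then $C$ large gives $\mathbb ER_T\le\gamma L^*$. ∎

## 5. Related Work

**Price of learning vs. regret in MIS:** The loss (1), the regret and $\xi$-similarity come from IS-OL; see also Liu, Xie & Lui (2020). That work builds on the bandit optimization framework of Berthet & Perchet (2017). He & Owen (2014) prove convexity results for the variance in the mixture weights, and Borsos et al. (2019) learn mixtures against an adversary. These works control variances, whereas we study the probability of a wrong decision. Our proofs use none of their regret bounds.

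**Price of learning vs. tracking in selection problems:** With a random stopping time, tracking the optimal allocation is asymptotically optimal in expectation (Chernoff, 1959; Garivier & Kaufmann, 2016). It is known that tracking can be harmful under a fixed budget. The closest result we know is that of Li & Wan (2026). For selecting the best Gaussian system with unknown variances, they show that pure tracking forces a zero error exponent, and that an equal-allocation pilot restores exponential decay. In our setting the variances can be estimated at negligible cost. A loss remains, and we determine it exactly.

**Price of learning vs. fixed-budget bandits:** Lemma 1 is the standard change of measure, used for fixed budgets by Carpentier & Locatelli (2016), Komiyama et al. (2022) and Degenne (2023). For thresholding bandits with independent arms (Locatelli et al., 2016), Ouhamma et al. (2021) come within a factor $4$ of the best static allocation. That is an upper bound in a model without shared samples or a regret constraint.

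Our batch analysis is in the spirit of Komiyama et al. (2022). The testing phase borrows from Degenne et al. (2019) the idea of playing a no-regret learner against best responses. Stratification is a classical device. The sharp constants come from the instances of Section 3.1 and the complementary bounds of Lemma 4.

## 6. Conclusion

For regular instances at high confidence and with close thresholds, learning the optimal mixture under a fixed budget has a worst-case price of exactly $2$ for informed algorithms and $4$ for sample-based ones. An algorithm that need not learn the mixture pays no such price.

The upper bounds are asymptotic, with a threshold $C$ that is not optimized, and we make no claim about running time. At a fixed $\xi>1$, the informed price lies between $\max\{1,\,2\xi/(1+\sqrt\xi)^2\}$ and $2$. Its exact value remains open.

## Appendix

### A. Concentration Analysis

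**Proof of Lemma 2.** By Hoeffding's inequality, $|\hat\mu_n-\mu_n|\le\xi\sqrt{\Lambda/n_0}+1/T$ for all $n$, except with probability $2N\delta^2$. Since $a^2\ge2\Lambda/T$ and $n_0\ge\epsilon T$, this gives $|z_0-\theta|\le R$.

We use the cells to analyze both versions. Here $O(\cdot)$ hides factors that depend only on $N$ and $\xi$. By Hoeffding's inequality again, all entries of the pilot averages of $\mathbf 1_c$, $F\mathbf 1_c$ and $FF^\top\mathbf 1_c$ are within $\eta'/J$ of their means. The failure probability is at most $C_1e^{-n_0/C_1}$, for a constant $C_1$. The two failure probabilities sum to at most $\delta/2$ when $C$ is large.

Let $\hat q_c$ be the pilot frequency of $c$. Then

$$q_c\big|m_c-\mathbb E_{Q_1}[F\mid c]\big|\le|q_c-\hat q_c|\,|m_c|+\big|\hat{\mathbb E}[F\mathbf 1_c]-\mathbb E_{Q_1}[F\mathbf 1_c]\big|=O(\eta'/J),$$

and the same bound holds for second moments. Also $1/r_w(x)=1/r_c(w)+O(\eta')$ for $x\in c$, uniformly in $w$.

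In the plain version, summing over the cells gives $V(w)=\mathrm{Cov}(Y_w)+2\eta I+O(\eta')$. In the stratified version it gives

$$\mathrm{Cov}(Y_w)\preceq\mathbb E_{Q_1}\Big[\frac{(F-m_{c(x)})(F-m_{c(x)})^\top}{r_w}\Big]=\sum_c\frac{q_c\Sigma_c}{r_c(w)}+O(\eta'),$$

$$S_n(w)=\sigma_n^2(w)+2\eta\sum_c\frac{q_c}{r_c(w)}+O(\eta').$$

Moreover $1\le\sum_cq_c/r_c(w)\le\xi$. Choose $\eta'$ so that every $O(\eta')$ term has norm at most $\eta$. In both versions we obtain $\mathrm{Cov}(Y_w)+\eta I\preceq V(w)$ and $|S_n-\sigma_n^2|\le3\xi\eta=\epsilon v\le\epsilon\sigma_n^2$. ∎

**Proof of Lemma 5.** Let $W\in\mathbb R^{NK}$ have blocks $W_j=\sqrt{n_1}\,V(w_j)^{-1/2}(\bar Y_j-\mu)$. Then $\Phi(\theta)=|W|^2/(Kn_1a^2)$, so we must show $|W|^2\le2(1+\epsilon)\Lambda$.

Fix a unit vector $u\in\mathbb R^{NK}$ and reveal the samples one at a time. Each $w_j$ is determined before batch $j$, so $u^\top W$ is the final value of a martingale. Its predictable variance is at most $1$, because $\mathrm{Cov}(Y_w)\preceq V(w)$. Its increments are at most $B/\sqrt{n_1}$ for a constant $B$, because $Y_w$ is bounded and $V(w)\succeq\eta I$.

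Freedman's (1975) inequality gives

$$\mathbb P[u^\top W\ge y]\le\exp\Big(-\frac{y^2}{2+2By/(3\sqrt{n_1})}\Big).$$

For $y^2=(2+\epsilon)\Lambda$ and large $T/\Lambda$, this is at most $\delta^{1+\epsilon/4}$.

Take a finite set $U$ of unit vectors, depending only on $NK$ and $\epsilon$, such that

$$\max_{u\in U}u^\top x\ge\sqrt{\frac{2+\epsilon}{2+2\epsilon}}\;|x|\qquad\text{for all }x.$$

Then $\mathbb P[|W|^2>2(1+\epsilon)\Lambda]\le|U|\,\delta^{1+\epsilon/4}$, which is at most $\delta/2$ when $\Lambda$ is large. ∎
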